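# Infinite Trace Objectives with One Finite Trace Formula: Translating LDL, First-Order Logic and S1S

Claude

*Autonomous unpublished manuscript*

## Abstract

An objective on infinite traces can be handled with finite automata once it is expressed through properties of finite prefixes. Weinhuber et al. recently gave such a translation for LTL, based on a normal form specific to that logic. For first-order logic (FO) and monadic second-order logic (MSO), the classical translations are non-elementary. We show that polynomial overhead suffices if one position of the trace may be marked. Given a formula $\varphi$ of Linear Dynamic Logic (LDL), FO or MSO, we compute in polynomial time one finite-trace formula $\theta$ of the same logic. A trace satisfies $\varphi$ exactly when, for some position of the mark, infinitely many prefixes satisfy $\theta$. The output has cubic length for FO and MSO, and quadratic size for LDL when equal subformulas are shared. In particular, S1S translates into weak S1S in polynomial time. We also study Boolean combinations of the four prefix quantifiers of LTLf+, which use no mark. With an unrestricted number of propositions, their worst-case cost is $2^{\Theta(n)}$ for LDL and non-elementary for FO and MSO.

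## 1 Introduction

Synthesis, planning and reinforcement learning often concern objectives on infinite traces. The standard algorithms turn such an objective into a deterministic or limit-deterministic $\omega$-automaton. Finite traces are much easier to work with, because the subset construction and DFA minimization apply. Tools for LTLf (De Giacomo and Vardi 2013) and for weak S1S (Henriksen et al. 1995) are built on these two operations.

The logic LTLf+ of Aminof et al. (2025) carries this advantage over to infinite traces. Its formulas are Boolean combinations of *leaves*. A leaf says that a finite-trace formula holds on some, all, infinitely many or almost all prefixes. Weinhuber et al. (2026) translate LTL into exponentially many leaves of polynomial length, using the normalization of Esparza, Rubio and Sickert (2024).

Their result raises a general question: how much does it cost to restate an infinite-trace specification as a finite-trace one? LTL misses many $\omega$-regular properties and is far less succinct than logics with quantifiers. Its normal form does not directly extend to either setting. McNaughton's theorem guarantees that a restatement exists, and so proves that S1S and weak S1S are equally expressive (McNaughton 1966; Thomas 1981). But that proof first builds the deterministic $\omega$-automaton we wanted to avoid, and then writes its non-elementarily many states into the formula.

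**Contribution.** We answer the question for LDL, FO and MSO. The answer depends sharply on whether one position of the trace may be marked. For an input of length $n$, we prove the following bounds.

| Logic | Boolean combination of leaves | One leaf and one mark |
|---|---|---|
| LDL | length $2^{\Theta(n)}$ | size $O(n^2)$ with shared subformulas |
| FO | non-elementary | length $O(n^3)$ |
| MSO (S1S) | non-elementary | length $O(n^3)$ |

The lower bounds use a growing number of propositions. The translations in the last column take polynomial time and build no automaton. As a consequence, S1S is at most polynomially more succinct than weak S1S. To our knowledge, no elementary bound had been given for this translation.

The LDL construction also determinizes weak alternating automata with $n$ states into parity automata with $2^{O(n^2 2^n)}$ states. The usual route through nondeterministic Büchi automata gives $2^{O(n3^n)}$.

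## 2 Preliminaries

**Traces.** Let $\mathsf{AP}$ be the propositions of the formula at hand and $\Sigma=2^{\mathsf{AP}}$. Finite traces are non-empty. We write $w[i,j)$ for the factor $w_i\cdots w_{j-1}$, so $w[0,z)$ is the prefix of length $z$. "For large $z$" means for all but finitely many $z$. The *length* $|\varphi|$ counts the nodes of the syntax tree. The *shared size* counts equal subtrees once.

**LDL.** Formulas and path expressions are given by
$$\varphi::=\mathsf{tt}\mid p\mid\neg\varphi\mid\varphi\wedge\varphi\mid\langle r\rangle\varphi,\qquad r::=\mathsf{step}\mid\varphi?\mid r+r\mid r;r\mid r^*.$$
A path expression denotes a relation on the positions of a finite or infinite trace. The expression $\mathsf{step}$ relates $j$ to $j+1$ if both are positions. The test $\varphi?$ relates $j$ to itself if $\varphi$ holds there. The other operators are union, composition and reflexive-transitive closure. The *diamond* $\langle r\rangle\varphi$ holds at $j$ if $r$ relates $j$ to a position satisfying $\varphi$. A trace satisfies a formula if the formula holds at position $0$.

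On finite traces the logic is called LDLf (De Giacomo and Vardi 2013). Besides the usual Boolean abbreviations, we use
$$[r]\varphi=\neg\langle r\rangle\neg\varphi,\quad \mathsf X\varphi=\langle\mathsf{step}\rangle\varphi,\quad \varphi\,\mathsf U\,\psi=\langle(\varphi?;\mathsf{step})^*\rangle\psi,\quad \mathit{last}=\neg\mathsf X\,\mathsf{tt},$$
and define $\mathsf F$ and $\mathsf G$ from $\mathsf U$.

**FO and MSO.** FO quantifies over positions and has atoms $x<y$, $x=y$ and $p(x)$. MSO also quantifies over sets of positions. MSO on infinite traces is S1S. In *weak* S1S, quantified sets must be finite, while propositions remain arbitrary. Inputs are sentences over $\mathsf{AP}$, written with $\neg,\wedge,\exists$ and distinct bound variables.

For input formulas of MSO we use the variant with set variables only. Its atoms are $X\subseteq Y$, $X=\emptyset$ and $X<Y$. The last means that some element of $X$ precedes some element of $Y$. Propositions are free set variables. Singletons are definable, so conversion to this variant is linear.

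**Types.** Fix FO or this variant of MSO. Write $u\equiv_d v$ if the words $u$ and $v$, with values for the same free variables, satisfy the same formulas of quantifier rank at most $d$. We use three standard facts (see Thomas 1997).

- **(T1)** For a fixed finite set of free variables, $\equiv_d$ has finitely many classes.
- **(T2)** We have $u\equiv_{d+1}v$ iff every value of a new variable in either word can be matched in the other so that the expanded words are $\equiv_d$-equivalent.
- **(T3)** Finite and infinite concatenation preserve $\equiv_d$.

**Prefix quantifiers.** For a finite-trace formula $\theta$, the leaves $\exists\theta$, $\forall\theta$, $\forall\exists\theta$ and $\exists\forall\theta$ hold on an infinite trace if $\theta$ holds on some, all, infinitely many and all but finitely many prefixes, respectively. LDLf+ consists of the Boolean combinations of leaves over LDLf.

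## 3 Limit Forms

**Intuition.** Two things can mislead an observer of a finite prefix. Its beginning may contain behavior that never recurs, and its end may cut off a pending obligation. A mark deals with the first problem, by proposing a position after which all behavior recurs. We then use two formulas. One computes a truth value on the assumption that the proposal is right. The other *ticks* whenever it finds fresh evidence for the proposal.

Let $\mathsf m$ be a new proposition, and let $w^x$ be $w$ with $\mathsf m$ true exactly at the positions $j\ge x$.

**Definition 1 (Limit form).** A pair $(\mathsf{tick},\mathsf{val})$ of finite-trace formulas over $\mathsf{AP}\cup\{\mathsf m\}$ is a *limit form* of $\varphi$ if the following hold for every $w\in\Sigma^\omega$.

1. For large $x$, we have $w^x\models\forall\exists\,\mathsf{tick}$.
2. If $w^x\models\forall\exists\,\mathsf{tick}$, then for large $z$ we have $w^x[0,z)\models\mathsf{val}\iff w\models\varphi$.

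**Proposition 1.** *Let $(\mathsf{tick},\mathsf{val})$ be a limit form of $\varphi$ and let $\theta=\mathsf{tick}\wedge\mathsf{val}$. If $w\models\varphi$, then $w^x\models\forall\exists\theta$ for large $x$. If $w\not\models\varphi$, then $w^x\models\forall\exists\theta$ for no $x$.*

*Proof.* By condition 2, $w^x\models\forall\exists\theta$ iff both $w^x\models\forall\exists\,\mathsf{tick}$ and $w\models\varphi$. Now apply condition 1. ∎

Sections 4 and 5 construct limit forms for LDL, and Section 6 does so for FO and MSO.

## 4 Evaluating Nested Fixpoints on Prefixes

**Intuition.** LTL normalization replaces a least fixpoint by a greatest one when its goal recurs. This step is unsound for LDL. If $p$ holds exactly at the even positions, then $\langle(\mathsf{step};\mathsf{step})^*\rangle p$ fails at every odd position. Yet the greatest solution of $Z=p\vee\mathsf{XX}Z$ holds everywhere.

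We count instead. Evaluating a least fixpoint on a prefix yields a subset of the true facts at each position. Suppose we know how many facts can be true at a late position. Wherever the subset reaches that size, it is exact. It is then exact at all earlier positions too, and the next fixpoint can be evaluated from there.

**Definition 2 (Stratified system).** A *stratified system* consists of:

- a set $Q$ of $n$ states, partitioned into non-empty layers $Q_1,\dots,Q_h$ of sizes $n_1,\dots,n_h$;
- functions $\delta_i\colon\Sigma\times2^{Q_{\le i}}\to2^{Q_i}$, each monotone in the $Q_i$-part of its second argument;
- a family $\mathcal F\subseteq2^Q$.

A subscript such as $\le i$ denotes the union over those layers. Given $w\in\Sigma^\omega$, define $T_i\colon\mathbb N\to2^{Q_i}$ for $i=1,\dots,h$ in turn, as the least solution of
$$T_i(j)=\delta_i\big(w_j,T_{\le i}(j+1)\big).$$
The system accepts $w$ if $T_{\le h}(0)\in\mathcal F$.

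A weak alternating automaton is a stratified system on the same states. Its layers are its blocks, ordered so that transitions never lead upward. For a rejecting block, $T_i(j)$ contains the states that accept the suffix at $j$. For an accepting block, it contains those that reject that suffix.

Fix a system and a trace $w$.

**Definition 3 (Truncated evaluation).** Given *cuts* $y_0\ge y_1\ge\dots\ge y_h\ge0$, define $A_i$ on $[0,y_{i-1}]$ by
$$A_i(y_{i-1})=\emptyset,\qquad A_i(j)=\delta_i\big(w_j,A_{\le i}(j+1)\big)\quad\text{for }j<y_{i-1}.$$

Thus $A_i$ depends only on $w[0,y_0)$ and $y_0,\dots,y_{i-1}$.

**Lemma 1.** *Suppose $A_{<i}=T_{<i}$ on $[0,y_{i-1}]$, and let $j\le y_{i-1}$.*

- *(a) $A_i(j)\subseteq T_i(j)$.*
- *(b) If $|A_i(j)|\ge|T_i(j)|$, then $A_i=T_i$ on $[0,j]$.*
- *(c) If $y_{i-1}$ exceeds a bound depending only on $w$, $i$ and $j$, then $A_i=T_i$ on $[0,j]$.*

The proof is in Appendix B.

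**Definition 4 (Census).** The *census* of $w$ is the vector $c$ with $c_i=\limsup_j|T_i(j)|$. The *census index* $x_0$ is the least position such that $|T_i(j)|\le c_i$ for all $i$ and all $j\ge x_0$.

The census belongs to $K=\prod_i\{0,\dots,n_i\}$. We order $K$ lexicographically, with the first coordinate most significant. Note that $|K|\le2^n$. We can either guess the census or estimate it from the marked part of the prefix.

**Definition 5 (Cut rules).** Starting from $y_0$, choose $y_1,\dots,y_h$ in turn by one of these rules.

- The *advice rule* for $k\in K$ takes the largest $j<y_{i-1}$ with $|A_i(j)|\ge k_i$. If there is none, it takes $0$.
- The *mark rule* for $x\in\mathbb N$ takes the largest $j\in[x,y_{i-1})$ at which $|A_i|$ attains its maximum on that interval. If the interval is empty, it takes $y_{i-1}$.

Write $y_i(z)$ for the cuts obtained from $y_0=z$. The rule *ticks* at $z\ge1$ if $y_h(z)>y_h(z-1)$. Its *verdict* at $z$ is whether $A_{\le h}(0)\in\mathcal F$ when $y_0=z$.

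**Lemma 2.** *The advice rule for $c$ and the mark rules for $x\ge x_0$ tick infinitely often. For large $z$, their verdict is true iff $w$ is accepted. The advice rules for $k>c$ and the mark rules for $x<x_0$ tick finitely often.*

*Proof.* For a mark rule, put $k_i=\max_{j\ge x}|T_i(j)|$. Then $k_i\ge c_i$ for all $i$, and $k=c$ iff $x\ge x_0$. So every rule under consideration comes with a vector $k\ge c$.

Let $H_i$ be the statement that $y_i(z)\to\infty$ and that, for large $z$, $A_{\le i}=T_{\le i}$ on $[0,y_i(z)]$. Clearly $H_0$ holds.

Assume $H_{i-1}$, so that Lemma 1 applies for large $z$. For a mark rule, parts (a) and (c) show that the maximum of $|A_i|$ on $[x,y_{i-1}(z))$ is $k_i$ for large $z$. Hence under either rule, for large $z$,
$$y_i(z)=\max\big(\{0\}\cup\{j<y_{i-1}(z):|A_i(j)|\ge k_i\}\big).$$
Let $J=\{j:|T_i(j)|\ge k_i\}$.

Suppose $k_i=c_i$. Then $J$ is infinite, and (c) gives $y_i(z)\to\infty$. Once $y_i(z)>x_0$, we have $|A_i(y_i(z))|\ge c_i\ge|T_i(y_i(z))|$. Part (b) now gives $H_i$.

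Suppose $k_i>c_i$. Then $J$ is finite, and we put $y^*=\max(\{0\}\cup J)$. By (a) and (c), for large $z$ we have $y_i(z)=y^*$ and $A_{\le i}=T_{\le i}$ on $[0,y^*]$. The later layers and cuts depend on $z$ only through these data. So $y_h(z)$ is eventually constant.

If $k=c$, we reach $H_h$, which gives infinitely many ticks and eventually correct verdicts. Otherwise the second case applies at the first coordinate where $k$ and $c$ differ. ∎

The census is therefore the greatest advice that ticks infinitely often. This is a parity condition, and it gives the following theorem, proved in Appendix B.

**Theorem 1.** *Every stratified system with $n$ states, and hence every weak alternating automaton with $n$ states, has an equivalent deterministic parity automaton with $2^{O(n^22^n)}$ states and at most $2^{n+1}+1$ priorities. Over unrestricted alphabets, some weak alternating automata with $n$ states require $2^{\Omega(2^n/\sqrt n)}$ deterministic states.*

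## 5 Translating LDL

We first view an LDL formula $\varphi$ as a stratified system, and then express both cut rules in LDLf.

Replacing $\varphi$ by $\langle\mathsf{tt}?\rangle\varphi$, we may assume that it is a diamond. List its diamond occurrences as $D_i=\langle r_i\rangle\psi_i$ for $i=1,\dots,h$, with inner ones before outer ones. Thus $D_h=\varphi$.

The layer $Q_i$ has a state $\iota_i$, and one state for each occurrence $e$ of $\mathsf{step}$ in $r_i$ outside tests. So $n\le|\varphi|$. Put $r_i/\iota_i=r_i$. The *continuation* $r/e$ describes what remains of $r$ after $e$. For $e$ occurring in $r$, it is defined by
$$\mathsf{step}/e=\mathsf{tt}?,\qquad (r+r')/e=(r'+r)/e=(r';r)/e=r/e,$$
$$(r;r')/e=(r/e);r',\qquad r^*/e=(r/e);r^*.$$

**Lemma 3.** *For each $q\in Q_i$ there are Boolean combinations $\varepsilon_q$ and $f_{q,e}$ of the tests of $r_i$ such that*
$$\langle r_i/q\rangle\psi_i\ \leftrightarrow\ (\varepsilon_q\wedge\psi_i)\vee\bigvee_{e\in Q_i\setminus\{\iota_i\}}\big(f_{q,e}\wedge\langle\mathsf{step}\rangle\langle r_i/e\rangle\psi_i\big)\tag{1}$$
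*holds under every interpretation of the tests, of $\psi_i$ and of the relation $\mathsf{step}$.*

The proof is in Appendix C. Let $\delta_i(a,S)$ be the set of $q$ for which the right side of (1) is true under the following reading:

- a proposition $p$ means $p\in a$;
- a maximal diamond $D_l$ of a test or of $\psi_i$ means $\iota_l\in\delta_l(a,S\cap Q_{\le l})$;
- the formula $\langle\mathsf{step}\rangle\langle r_i/e\rangle\psi_i$ means $e\in S$.

This function is monotone in $S\cap Q_i$. By induction on $i$, the set $T_i(j)$ consists of those $q$ for which $\langle r_i/q\rangle\psi_i$ holds at $j$. Indeed, these sets solve the equations by (1). They lie in every solution, by induction on the number of steps of a witnessing path. With $\mathcal F=\{S:\iota_h\in S\}$, the system accepts exactly the models of $\varphi$.

On a trace of length $z$, a formula *locates* $y\le z$ if it is false at all positions below $y$, and true at $y$ when $y<z$. For instance, $\mathsf{ff}$ locates $z$ and $\mathit{last}$ locates $z-1$.

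**Definition 6 (Cut formulas).** Given $b_0$, construct the following formulas for $i=1,\dots,h$ in turn. The superscript $\circ$ replaces every $\mathsf{step}$ that belongs to a layer $l$ by $\mathsf{step};(\neg b_{l-1})?$. For $q\in Q_i$ and $0\le t\le n_i$, put
$$\begin{aligned}
g_q&=\neg b_{i-1}\wedge\big(\langle r_i/q\rangle\psi_i\big)^\circ,\\
\mathsf{count}_{i,t}&=\text{“at least }t\text{ of the }g_q\text{ with }q\in Q_i\text{ hold”},\\
\mathsf{later}_{i,t}&=\mathsf X\big(\neg b_{i-1}\ \mathsf U\ (\neg b_{i-1}\wedge\mathsf{count}_{i,t})\big).
\end{aligned}$$
For the advice rule for $k$, put
$$b_i=b_{i-1}\vee\neg\mathsf{later}_{i,k_i}.$$
For the mark rule, put
$$b_i=b_{i-1}\vee\Big(\mathsf m\wedge\bigvee_{t=0}^{n_i}(\mathsf{count}_{i,t}\wedge\neg\mathsf{later}_{i,t})\Big).$$

**Lemma 4.** *Suppose $b_0$ locates $y_0$ on $w^x[0,z)$, and choose the other cuts by the corresponding rule. Then every $b_i$ locates $y_i$. Moreover, for $q\in Q_i$ and each position $j\le y_{i-1}$ of this trace, $g_q$ holds at $j$ iff $q\in A_i(j)$.*

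The proof is in Appendix C. We apply the construction twice. Let $b_i$ and $g_q$ come from $b_0=\mathsf{ff}$, and let $b_i^-$ come from $b_0^-=\mathit{last}$. Define
$$\mathsf{tick}=\neg b_h\ \mathsf U\ (b_h^-\wedge\neg b_h),\qquad\mathsf{val}=g_{\iota_h}.$$
By Lemma 4, on a prefix of length $z$ these formulas express $y_h(z)>y_h(z-1)$ and the verdict at $z$. We add a subscript $k$ for the advice rule, whose formulas do not mention $\mathsf m$.

**Theorem 2.** *Let $\varphi$ be an LDL formula.*

*(i) The mark rule gives a limit form of $\varphi$ in LDLf. It has shared size $O(|\varphi|^2)$ and is computable, in shared form, in polynomial time.*

*(ii) The formula $\varphi$ is equivalent to the LDLf+ formula*
$$\bigvee_{k\in K}\Big(\forall\exists(\mathsf{tick}_k\wedge\mathsf{val}_k)\wedge\bigwedge_{k'>k}\exists\forall\,\neg\mathsf{tick}_{k'}\Big).$$
*This formula has length $2^{O(|\varphi|)}$, and each leaf has shared size $O(|\varphi|^2)$.*

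*Proof.* For the mark rule, both conditions of Definition 1 follow from Lemma 2.

For (ii), fix a trace with census $c$. A disjunct with $k>c$ fails because $k$ ticks finitely often. A disjunct with $k<c$ fails because $c$ ticks infinitely often. By Lemma 2, the disjunct for $c$ holds iff the trace satisfies $\varphi$.

For the sizes, let $\ell_i$ count the nodes of $D_i$ outside its inner diamonds. Then $n_i\le\ell_i$ and $\sum_i\ell_i=|\varphi|$. Each continuation adds $O(\ell_i)$ shared nodes. The formulas $\mathsf{count}_{i,t}$ together add $O(n_i^2)$ nodes, by the usual recursion on the number of arguments. So layer $i$ adds $O(\ell_i^2)$ nodes, which are constructed in polynomial time.

Without sharing, each formula of layer $i$ is an expression of length $2^{O(\ell_i)}$ in formulas of earlier layers. These factors multiply to $2^{O(|\varphi|)}$. The formula in (ii) has at most $|K|^2\le4^n$ leaf occurrences. ∎

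The reachable product of the minimal DFAs of these leaves has $2^{O(n^22^n)}$ states (Appendix B). So the route from LDL to deterministic automata through LDLf+ is doubly exponential, like the route for LTL.

## 6 Translating FO and MSO

For logics with quantifiers, there are too many facts per position to list in a formula. We instead let the formula compare factors of the prefix with each other. It looks for a factor that displays all recurrent behavior, and evaluates $\varphi$ as if that factor repeated forever.

Fix a sentence $\varphi$ of length $n$ and write $\equiv$ for $\equiv_n$. A *type* is an $\equiv$-class of finite traces. A *descriptor* of a word consists of two positions $a<b$, delimiting the interval $[a,b)$, and values for the free variables. In MSO these values include the sets that label the interval.

**Lemma 5.** *For words with $O(n)$ free variables, a formula of the same logic of length $O(n^2)$ expresses, on finite traces, that two descriptors denote $\equiv$-equivalent words. It is computable in polynomial time.*

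The proof is in Appendix D. We now use $\equiv$ freely inside formulas.

Fix $w$. A type is *recurrent* if factors of that type start arbitrarily far into $w$. Let $R_x$ be the set of types of factors that start at or after $x$. Call $x$ *late* if all types in $R_x$ are recurrent. By (T1), all large $x$ are late.

**Definition 7 (Full factor).** The factor $w[a,b)$ is *$x$-full* if $x\le a<b$ and it has a factor of every type in $R_x$.

Define $\mathsf{full}(a,b)$ as
$$\mathsf m(a)\wedge a<b\wedge\forall a',b'\,\Big(\mathsf m(a')\wedge a'<b'\to\exists a'',b''\,\big(a\le a''<b''\le b\wedge w[a',b')\equiv w[a'',b'')\big)\Big).$$
For fixed $x$ and large $z$, every type in $R_x$ has already appeared. From then on, this formula defines exactly the $x$-full factors with $b<z$. Following the tight completion of Weinhuber et al. (2026), put
$$\mathsf{tick}=\exists a,b\,\big(b\text{ is the last position}\wedge\mathsf{full}(a,b)\wedge\neg\mathsf{full}(a,b-1)\big).$$

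**Lemma 6.** *We have $w^x\models\forall\exists\,\mathsf{tick}$ iff $x$ is late.*

*Proof.* For large $z$, the formula holds iff for some $a$ the least $b$ making $w[a,b)$ $x$-full is $z-1$. If $x$ is late, every $a\ge x$ has such a $b>a$, so there are infinitely many ticks. Otherwise some type in $R_x$ is not recurrent. Then only finitely many $a$ have such a $b$, and each contributes one tick. ∎

**Definition 8 (Sample).** Let $t=2n+1$. Positions $a_0<\dots<a_t$ form a *sample* if $v=w[a_0,a_1)$ is $x$-full, and $w[a_0,a_2)$ and all $w[a_i,a_{i+1})$ are equivalent to $v$. The *completion* of the sample is $w[0,a_t)\,v^\omega$.

The conditions imply $vv\equiv v$.

**Lemma 7.** *If $x$ is late, then a sample exists, and the completion of every sample is $\equiv$-equivalent to $w$.*

The proof, in Appendix D, uses Ramsey's theorem and a computation in the semigroup of types. It remains to evaluate $\varphi$ on the completion without leaving the prefix.

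**Lemma 8.** *One can compute in polynomial time a formula $\mathsf{eval}(a_0,\dots,a_t)$ of the logic of $\varphi$, of length $O(n^3)$, with the following property. On every prefix whose length exceeds a bound depending only on $\varphi$, and for every sample in that prefix, $\mathsf{eval}$ holds iff the completion satisfies $\varphi$.*

*Proof for FO.* Obtain $\mathsf{eval}$ from $\varphi$ by restricting each quantifier at nesting depth $d\ge1$ to positions below $a_{2d}$. This formula reads only positions on which $w$ and the completion $w'$ agree. So it suffices to show that the restrictions do not change truth in $w'$.

Write $w'=w[0,a_0)\,v_1v_2\cdots$, where $v_j=w[a_{j-1},a_j)$ for $j\le t$ and $v_j=v$ afterwards. Consider a subformula $\exists\xi\,\psi$ at depth $d$ whose free variables lie below $a_{2d-2}$. Suppose it has a witness $\xi$ in a block $v_j$ with $j>2d$. By (T2), some $\xi'$ in $v_{2d}$ satisfies $(v_{2d},\xi')\equiv_{n-1}(v_j,\xi)$. Compare the factorizations
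$$\begin{aligned}
(w',\xi)&=w[0,a_{2d-2})\cdot(v_{2d-1}\cdots v_{j-1})\cdot(v_j,\xi)\cdot(v_{j+1}\cdots),\\
(w',\xi')&=w[0,a_{2d-2})\cdot v_{2d-1}\cdot(v_{2d},\xi')\cdot(v_{2d+1}\cdots).
\end{aligned}$$
Corresponding factors are $\equiv_{n-1}$-equivalent, since all blocks are equivalent to $v$ and $vv\equiv v$. By (T3), $\xi'$ is also a witness, and it lies below $a_{2d}$. Induction on subformulas finishes the proof. ∎

*Proof for MSO.* A quantified set need not be periodic. We therefore choose a new periodic word for each quantifier, and write it down in the prefix using new set variables.

Associate with each subformula the set $V$ of propositions and variables bound above it. A *lasso* $\Lambda$ over $V$ consists of positions $0<a<b<c$ and one set for each member of $V$. Under the labeling given by these sets, we require
$$[0,a)\equiv[0,b)\qquad\text{and}\qquad[a,b)\equiv[b,c)\equiv[a,c).$$
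Let $u$ and $v$ now denote the words on $[0,a)$ and $[a,b)$. Then $uv\equiv u$ and $vv\equiv v$. The lasso *denotes* $uv^\omega$.

Define $\mathsf{sat}_\psi(\Lambda)$ by recursion on $\psi$. An atom is evaluated on $[0,c)$, and Boolean connectives are kept. For a quantifier, put
$$\mathsf{sat}_{\exists X\psi}(\Lambda)=\exists\Lambda'\,\big(\Lambda'\text{ is a lasso}\wedge\pi(u')\equiv u\wedge\pi(v')\equiv v\wedge\mathsf{sat}_\psi(\Lambda')\big).$$
Here $\Lambda'$ is over $V\cup\{X\}$, its words are $u'$ and $v'$, and $\pi$ erases $X$. Each quantifier contributes $O(n)$ variables and five equivalence tests. So the total length is $O(n^3)$.

By (T1), there is an $\ell$ such that every type over each of the sets $V$ has a member of length at most $\ell$. We claim that, on prefixes longer than $3\ell$, the formula $\mathsf{sat}_\psi(\Lambda)$ holds iff $uv^\omega\models\psi$.

An atom has the same value on $uv^\omega$ and on $uvv$, and the latter is equivalent to $[0,c)$. The Boolean cases are immediate. Consider $\exists X\psi$.

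($\Rightarrow$) Let $\Lambda'$ be a witness. By induction, $u'v'^\omega\models\psi$. Hence $\pi(u')\pi(v')^\omega\models\exists X\psi$, and this word is equivalent to $uv^\omega$ by (T3).

($\Leftarrow$) Take an expansion of $uv^\omega$ that satisfies $\psi$. Color each pair of starting positions of copies of $v$ by the type of the expanded factor between them. Ramsey's theorem gives an infinite homogeneous sequence $j_0<j_1<\cdots$. Let $u'$ and $v'$ be the expanded factors on $[0,j_1)$ and $[j_1,j_2)$.

Then $u'v'\equiv u'$ and $v'v'\equiv v'$, and $u'v'^\omega\models\psi$ by (T3). Also $\pi(u')\in uv^*$ and $\pi(v')\in v^+$, so $\pi(u')\equiv u$ and $\pi(v')\equiv v$. All these properties survive replacing $u'$ and $v'$ by equivalent words of length at most $\ell$. After this replacement, $u'v'v'$ fits in the prefix and gives a lasso $\Lambda'$. It satisfies $\mathsf{sat}_\psi$ by induction. This proves the claim.

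Finally, the positions $a_1,a_2,a_3$ of a sample, with the propositions of $w$, form a lasso. By (T3), it denotes a word equivalent to the completion. Let $\mathsf{eval}$ be $\mathsf{sat}_\varphi$ applied to this lasso. ∎

**Theorem 3.** *Every FO or MSO sentence of length $n$ has a limit form of length $O(n^3)$ in the same logic, computable in polynomial time.*

*Proof.* Take $\mathsf{tick}$ as above and
$$\mathsf{val}=\exists a_0,\dots,a_t\,\big(a_0,\dots,a_t\text{ form a sample}\wedge\mathsf{eval}(a_0,\dots,a_t)\big).$$
The sample condition is written with $\mathsf{full}$ and $O(n)$ equivalence tests, which gives the length bound.

All large $x$ are late, so Lemma 6 gives condition 1. If $w^x$ has infinitely many ticks, then $x$ is late. For large $z$, the formula $\mathsf{full}$ is then correct, the prefix contains a sample, and Lemma 8 applies. By Lemma 7, every sample evaluates to the truth value of $\varphi$ on $w$. This is condition 2. ∎

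## 7 Lower Bounds Without the Mark

We now show that the mark cannot be removed cheaply. The bounds hold for leaves over arbitrary regular finite-trace properties, however they are written. The first lemma is a form of the chain argument of Wagner (1979).

**Lemma 9.** *Let $v_0,\dots,v_{N-1}$ be finite traces. Suppose that every word $v_{t_0}v_{t_1}\cdots$ satisfies $\varphi$ iff $\limsup_jt_j$ is even. Then every Boolean combination of leaves equivalent to $\varphi$ has at least $N-1$ distinct leaves.*

*Proof.* The leaf $\exists R$ is equivalent to $\forall\exists(R\Sigma^*)$. By duality, each leaf is therefore equivalent to some $\forall\exists R$ or its negation, with $R$ regular. Take the product of DFAs for these languages. Let $G_t$ be the graph on its states whose edges read one of $v_0,\dots,v_t$.

Choose a reachable bottom strongly connected component $C_{N-1}$ of $G_{N-1}$. For decreasing $t$, choose a bottom component $C_t$ of $G_t$ inside $C_{t+1}$. Let $w^{(t)}$ be a sequence of blocks that reaches $C_t$, stays on its $G_t$-edges, and takes each of them infinitely often.

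The set of DFA states visited infinitely often on $w^{(t)}$ is nondecreasing in $t$. Hence so is the set of satisfied properties $\forall\exists R$. The truth value of $\varphi$ alternates with $t$, so this set grows strictly $N-1$ times. ∎

Let $\mathrm{tow}(0)=1$ and $\mathrm{tow}(d+1)=2^{\mathrm{tow}(d)}$.

**Theorem 4.** *For every $d\ge2$, the following formulas exist over $O(d)$ propositions.*

*(i) An LDL formula of length $O(d)$ for which every equivalent Boolean combination has at least $2^d-1$ leaves.*

*(ii) An FO sentence of length $2^{O(d)}$ for which every equivalent Boolean combination has at least $\mathrm{tow}(d)-1$ leaves.*

*Proof.* (i) Consider a sequence of $d$-bit numbers, with bits $p_1,\dots,p_d$ from most to least significant. Put
$$E_0=\mathsf{tt},\qquad B_i=\mathsf{GF}(E_{i-1}\wedge p_i),\qquad E_i=E_{i-1}\wedge(p_i\leftrightarrow B_i).$$
By induction, $B_i$ is bit $i$ of the largest number that occurs infinitely often. Likewise, $E_i$ says that the current number agrees with it on the first $i$ bits. So $\neg B_d$ says that this number is even.

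The negation normal form of $\neg B_d$ has $M=O(d)$ distinct subformulas. List them as $\chi_1,\dots,\chi_M$, with $\chi_1$ the whole formula and every formula before its operands. We remove the sharing by giving each subformula its own position.

The block $v_t$ has $M$ positions. Its $i$-th position carries a proposition $l_i$. It also carries $p$ iff $\chi_i$ is a literal or constant that is true of $t$. Start with $\Psi_{M+1}=p$. If $\chi_i$ is a literal or constant, put $\Psi_i=\Psi_{i+1}$. Otherwise put
$$\rho_i=\neg l_i?+(l_i?;r),\qquad r=\begin{cases}(\mathsf{step};\neg l_1?)^*;(l_a\vee l_b)?&\text{if }\chi_i\text{ is }\chi_a\vee\chi_b\text{ or }\chi_a\wedge\chi_b,\\ \mathsf{step}^*;l_a?&\text{if }\chi_i\text{ is }\mathsf F\chi_a\text{ or }\mathsf G\chi_a.\end{cases}$$
Let $\Psi_i=\langle\rho_i\rangle\Psi_{i+1}$ for $\vee$ and $\mathsf F$, and $\Psi_i=[\rho_i]\Psi_{i+1}$ for $\wedge$ and $\mathsf G$.

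At positions without $l_i$, the path $\rho_i$ stays in place. At positions with $l_i$, it moves to the operand positions of the current block. For $\mathsf F$ and $\mathsf G$, it also moves to those of all later blocks. By downward induction on $i$, the formula $\Psi_i$ at the $e$-th position of block $j$ has the value of $\chi_e$ at $j$, whenever $e\ge i$ or $\chi_e$ is a literal or constant. Thus $\Psi_1$ has length $O(d)$ and satisfies the hypothesis of Lemma 9 with $N=2^d$.

(ii) Use letters $c_0,\dots,c_d$. The level-$0$ code of $0$ is $c_0$. The level-$(i+1)$ code of $t<\mathrm{tow}(i+1)$ is $c_{i+1}$ followed by the level-$i$ codes of the indices of the $1$-bits of $t$. Call these codes its *members*, and identify each code with its first position. Membership has an FO definition of length $O(d)$: the member is a later $c_i$ with no letter of higher index in between.

At level $0$, no code is less than another. At level $i+1$, a code $\xi$ is less than a code $\eta$ iff some member $\zeta$ of $\eta$ has two properties. No member of $\xi$ has the value of $\zeta$. Every member of $\xi$ greater than $\zeta$ has the value of some member of $\eta$. Two values are equal if neither is less. Each level uses a constant number of comparisons at the level below, so comparison at level $d$ has length $2^{O(d)}$.

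The sentence says that the value of some level-$d$ code occurs infinitely often, is exceeded only finitely often, and is even. A value is even iff every member of its code has a member. Apply Lemma 9 to the level-$d$ codes. ∎

## 8 Putting It All Together

The two constructions of limit forms give the main theorem.

**Theorem 5.** *Let $\varphi$ be an LDL formula, an FO sentence or an MSO sentence, of length $n$. One can compute in polynomial time a finite-trace formula $\theta$ of the same logic, over $\mathsf{AP}\cup\{\mathsf m\}$, such that for every $w\in\Sigma^\omega$,*
$$w\models\varphi\iff w^x\models\forall\exists\theta\text{ for some }x\iff w^x\models\forall\exists\theta\text{ for large }x.$$
*For FO and MSO, $\theta$ has length $O(n^3)$. For LDL, it is output in shared form and has shared size $O(n^2)$.*

*For Boolean combinations of unmarked leaves, with an unrestricted number of propositions, the worst-case length is $2^{\Theta(n)}$ for LDL and non-elementary for FO and MSO.*

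*Proof.* The first part follows from Proposition 1 and Theorems 2(i) and 3. The second follows from Theorems 2(ii) and 4, since no elementary function of $2^{O(d)}$ bounds $\mathrm{tow}(d)$. ∎

**Corollary 1.** *Every FO or MSO sentence of length $n$ is equivalent on infinite traces to a sentence*
$$\exists x\,\forall y\,\exists z\,\big(y<z\wedge\theta'(x,z)\big)$$
*of the same logic, in which all quantifiers of $\theta'$ range over positions below $z$ or sets of such positions. It has length $O(n^3)$ and is computable in polynomial time. In particular, S1S translates into weak S1S in polynomial time.*

*Proof.* Relativize $\theta$ to the positions below $z$, and replace each atom $\mathsf m(\xi)$ by $x\le\xi$. Every quantified set is then finite. ∎

A DFA for $\theta$ also gives a limit-deterministic Büchi automaton directly. Take two copies of the DFA. The first reads letters as unmarked and the second reads them as marked. A run starts in the first copy and may jump once to the same state of the second. The accepting states are the final states of the second copy.

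**Corollary 2.** *This automaton accepts exactly the models of $\varphi$. Under every Borel probability measure on $\Sigma^\omega$, the probability that the run jumping at time $x$ accepts tends to the probability of $\varphi$ as $x\to\infty$.*

*Proof.* That run accepts iff $w^x\models\forall\exists\theta$. By Theorem 5, some such run accepts iff $w\models\varphi$. Moreover, the indicators of these events converge pointwise to the indicator of $\varphi$. Apply dominated convergence. ∎

Any strategy in a Markov decision process can therefore be combined with a late jump at arbitrarily small loss. So the automaton is good for MDPs in the sense of Hahn et al. (2020).

## 9 Conclusion

With one marked position, the passage from infinite to finite traces has polynomial cost for FO and MSO, and for LDL with shared subformulas. Without the mark, the cost is exponential for LDL and non-elementary for FO and MSO. Only the formulas are small: their DFAs remain subject to the known worst-case lower bounds, and we have not tested the constructions experimentally.

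Two questions remain. We do not know whether LDL has limit forms of polynomial length without sharing. Also, the MSO translation adds quantifier alternations, and a version that preserves them would be more useful with DFA-based tools.

## A Related Work

**Prefix quantifiers and normal forms.** Aminof et al. (2025) introduced LTLf+ and noted that LDLf can replace LTLf in the leaves. The closest work to ours is that of Weinhuber et al. (2026). Both of our tick formulas adapt their idea of comparing a prefix with the prefix one letter shorter. Condition 2 of Definition 1 is modeled on their notion of convergence. Guessing and then checking limit information goes back to the Master Theorem of Esparza, Křetínský and Sickert (2020). We guess numbers instead of sets of subformulas. Certifying an under-approximation by its size is the idea behind inductive counting (Immerman 1988; Szelepcsényi 1988).

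**Weak alternating automata.** The bound $2^{O(n3^n)}$ comes from alternation removal (Miyano and Hayashi 1984) followed by determinization (Piterman 2007). Preugschat and Wilke (2017) translate weak alternating automata to backward deterministic $\omega$-automata. Li, Schewe and Vardi (2023) translate them to unambiguous Büchi automata. Our backward computation runs on finite prefixes. The order maintained in Appendix B is in the spirit of latest appearance records (Gurevich and Harrington 1982).

**FO and S1S.** The existence of the forms in Corollary 1 follows from McNaughton (1966) and Thomas (1981). Their constructions enumerate states or types, and our contribution is the polynomial bound. Several ingredients are classical:

- The Ramsey argument is due to Büchi (1962). Calbrix, Nivat and Podelski (1993) represent ultimately periodic words by finite words.
- The computation in Lemma 7 is the standard conjugacy argument for finite semigroups (Perrin and Pin 2004).
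- The use of a single recursive call in Lemma 5 is a standard abbreviation technique (Ferrante and Rackoff 1979).
- Bounding successive quantifiers by homogeneous positions is familiar from Paris and Harrington (1977).
- The number codes in Theorem 4 follow Frick and Grohe (2004).

## B Supplementary Material for Section 4

*Proof of Lemma 1.* For each $y$, define $A^y(j)=\emptyset$ for $j\ge y$ and
$$A^y(j)=\delta_i\big(w_j,T_{<i}(j+1)\cup A^y(j+1)\big)\quad\text{for }j<y.$$
By the hypothesis, $A_i=A^{y_{i-1}}$ on $[0,y_{i-1}]$. Monotonicity and downward induction on $j$ give $A^y(j)\subseteq A^{y+1}(j)\subseteq T_i(j)$. This proves (a).

Under the assumption of (b), part (a) gives equality at $j$. Below $j$, both sequences obey the same recurrence, so they agree.

For (c), each sequence $A^y(j)$ stabilizes as $y$ grows. The pointwise limit solves the equation for $T_i$ and is contained in its least solution. It therefore equals $T_i$. Choose the bound so that all positions in $[0,j]$ have stabilized. ∎

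*Proof of Theorem 1.* All advice rules can be run by one deterministic machine that reads the prefix backward. A *configuration* is a tuple $(i,S,k_i,\dots,k_h)$, with phase $1\le i\le h+1$ and $S\subseteq Q_{\le\min(i,h)}$. It is *final* if $i=h+1$.

On a letter $a$, the machine replaces $S$ by
$$S'=\bigcup_{l\le\min(i,h)}\delta_l(a,S\cap Q_{\le l}).$$
If $i\le h$ and $|S'\cap Q_i|\ge k_i$, it also discards $k_i$ and enters phase $i+1$. Write $\Delta(a,s)$ for the successor of the configuration $s$.

Phase $i\le h$ has at most $(n_i+1)2^n$ configurations, since $n_l+1\le2^{n_l}$. The total number is therefore $N\le(2n+1)2^n$.

Start the machine in $s$ at position $z$, and let it read $w_{z-1},\dots,w_0$. Let $\tau_z(s)$ be the largest position at which its configuration is final, or $0$ if there is none. Let $o_z(s)$ say whether its set at position $0$ belongs to $\mathcal F$.

From $s_k=(1,\emptyset,k)$, the machine carries out Definitions 3 and 5 for the advice $k$. A layer it never starts has $y_{i-1}=0$ and $A_i(0)=\emptyset$. So $\tau_z(s_k)=y_h(z)$, and $o_z(s_k)$ is the verdict. Moreover,
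$$o_{z+1}(s)=o_z(\Delta(w_z,s)),\qquad\tau_{z+1}(s)=\begin{cases}z+1&\text{if }s\text{ is final},\\ \tau_z(\Delta(w_z,s))&\text{otherwise.}\end{cases}$$

After $z$ letters, the forward automaton stores $o_z$ and the total preorder that $\tau_z$ induces on configurations. Since $\tau_z\le z$, the equations determine the next state from the current state and letter. There are at most $2^NN^N=2^{O(n^22^n)}$ states.

The advice $k$ ticks at $z+1$ iff $\tau_z(\Delta(w_z,s_k))>\tau_z(s_k)$. So each transition determines all ticks and verdicts. Number $K$ increasingly from $1$. Give a transition priority $0$ if nothing ticks. Otherwise let $\rho$ be the number of the greatest ticking advice. Give priority $2\rho$ if its verdict is true and $2\rho-1$ if not. By Lemma 2, the greatest priority seen infinitely often is even iff $w$ is accepted.

Storing the latest ticks and verdicts in the state costs a factor of at most $4^{|K|}$ and moves the priorities to states. For an LDL formula, the resulting transition system recognizes all finite-trace formulas in Theorem 2(ii) at once. The reachable product of their minimal DFAs is a quotient of it.

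For the lower bound, take an initial state $q_0$ and states $q_1,\dots,q_{n-1}$. The letters are the monotone Boolean functions $f$ of $q_1,\dots,q_{n-1}$, and the sets $S$ of these states. On $f$, the state $q_0$ moves to $f$. On $S$, the state $q_i$ moves to true iff $q_i\in S$. All other transitions are false. This automaton has no cycles, so it is weak.

A word beginning with $fS$ is accepted iff $S$ satisfies $f$. Distinct functions must therefore lead to distinct deterministic states. There are at least $2^{\binom{n-1}{\lfloor(n-1)/2\rfloor}}=2^{\Omega(2^n/\sqrt n)}$ monotone functions. ∎

## C Supplementary Material for Section 5

*Proof of Lemma 3.* Regard $r_i$ as a regular expression whose letters are its occurrences of steps and tests. Each letter occurs once in the expression, and occurs in some word of its language. If $ue$ is a prefix of a word of $r_i$, then the words that may follow $ue$ are exactly those of $r_i/e$. This follows by induction on the expression (Berry and Sethi 1986). The same statement then holds for prefixes $ue$ of words of $r_i/q$.

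A word of $r_i/q$ either contains only tests, or consists of a string of tests, a first step $e$, and an arbitrary word of $r_i/e$. A string of tests acts as their conjunction, and only finitely many conjunctions arise. Let $\varepsilon_q$ be the disjunction over the words that contain only tests. Let $f_{q,e}$ be the disjunction over the strings that can precede $e$ as the first step. This gives (1). It rests on an identity of regular languages, so it holds however the letters are interpreted. ∎

*Proof of Lemma 4.* We use induction on $i$, and first prove the claim about $g_q$ by downward induction on $j$.

At $j=y_{i-1}<z$, the formula $b_{i-1}$ holds. So $g_q$ is false, in agreement with $A_i(j)=\emptyset$.

Let $j<y_{i-1}$. Then $b_{i-1}$ is false at $j$. Lemma 3, applied to the guarded step, shows that $g_q$ has the value of
$$(\varepsilon_q^\circ\wedge\psi_i^\circ)\vee\bigvee_e\big(f_{q,e}^\circ\wedge\mathsf Xg_e\big).$$
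Here $\mathsf Xg_e$ holds iff $e\in A_i(j+1)$. For $j+1<z$, this is the inner induction hypothesis. For $j+1=z$, we have $y_{i-1}=z$ and both sides are false.

For an inner diamond $D_l$, we have $j<y_{l-1}$. So $D_l^\circ$ agrees with $g_{\iota_l}$ at $j$. By the outer induction hypothesis, it holds iff $\iota_l\in A_l(j)=\delta_l(w_j,A_{\le l}(j+1))$. The displayed formula therefore says that $q\in\delta_i(w_j,A_{\le i}(j+1))=A_i(j)$.

It follows that, at $j<y_{i-1}$, the formula $\mathsf{count}_{i,t}$ says $|A_i(j)|\ge t$. Likewise, $\mathsf{later}_{i,t}$ says that $|A_i(j')|\ge t$ for some $j'$ with $j<j'<y_{i-1}$.

For the advice rule, $\mathsf{later}_{i,k_i}$ holds at all positions below $y_i$, so $b_i$ is false there. If $y_i<y_{i-1}$, then $\mathsf{later}_{i,k_i}$ fails at $y_i$. Otherwise both cuts are $0$, and $b_{i-1}$ holds there. In both cases $b_i$ locates $y_i$.

For the mark rule, $b_i$ holds at $j<y_{i-1}$ iff $j\ge x$ and $|A_i(j)|>|A_i(j')|$ for all $j'$ with $j<j'<y_{i-1}$. If $[x,y_{i-1})$ is non-empty, the least such $j$ is the last position at which the maximum is attained. This is $y_i$. If the interval is empty, then $b_i$ locates $y_{i-1}=y_i$. ∎

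## D Supplementary Material for Section 6

*Proof of Lemma 5.* For descriptors $I$ and $J$, let $\mathsf{eq}_0(I,J)$ say that every atom has the same value in the two described words. Define $\mathsf{eq}_{d+1}(I,J)$ as
$$\forall I',J'\,\Big(\big((I',J')=(I,J)\vee(I',J')=(J,I)\big)\to\forall\xi\,\exists\eta\ \mathsf{eq}_d\big((I',\xi),(J',\eta)\big)\Big).$$
The variables $\xi$ and $\eta$ range over the positions, or the subsets, of the intervals of $I'$ and $J'$, respectively. By (T2), $\mathsf{eq}_d$ defines $\equiv_d$.

In $\mathsf{eq}_n$, all descriptors have $O(n)$ components. Each of the $n$ levels adds $O(n)$ symbols and makes one recursive call. The last level compares $O(n^2)$ atoms. ∎

*Proof of Lemma 7.* Color each pair $i<j$ of positions at or after $x$ by the type of $w[i,j)$. Ramsey's theorem gives an infinite homogeneous set. Choose $a_0$ in this set. Since $x$ is late, we can choose $a_1$ in it so that $w[a_0,a_1)$ is $x$-full. Any further elements complete a sample.

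Now take an arbitrary sample, with $v=w[a_0,a_1)$. By (T3), it suffices to show that the suffix of $w$ at $a_0$ is equivalent to $v^\omega$.

By (T1) and (T3), types form a finite semigroup, to which we adjoin an identity. We use the following observation. If $m=\alpha m\beta$, then $m=\alpha^km\beta^k$ for all $k$. Choose $k\ge1$ such that $\alpha^k$ and $\beta^k$ are idempotent. Then
$$m=\alpha^km=m\beta^k.\tag{2}$$

Let $e$ be the type of $v$, so $ee=e$. Choose $a_1<j_0<j_1<\cdots$ such that all factors between these $j_i$ have the same type $f$. Let $s$ be the type of $w[a_0,j_1)$. Then $es=s$ and $sf=s$.

Since $v$ is $x$-full, it has a factor of type $s$. So $e=\alpha s\beta=\alpha e(s\beta)$ for some $\alpha,\beta$. By (2), $e=e(s\beta)^k=(s\beta)^k$. Hence $e=sr$ for some $r$.

Since $x$ is late, $e$ is recurrent, and so it occurs inside a factor of type $f$. Thus $f=\gamma e\gamma'=(\gamma s)f(r\gamma')$ for some $\gamma,\gamma'$. By (2), $f=(\gamma s)^kf=(\gamma s)^k$ for some $k\ge1$. Hence $f=gs$ for some $g$.

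Put $r'=fr$. Then
$$sr'=sr=e,\qquad r's=gsrs=ges=gs=f.$$
Take words $\hat s$ and $\hat r$ of types $s$ and $r'$. By (T3), the suffix of $w$ at $a_0$ is equivalent to $\hat s(\hat r\hat s)^\omega=(\hat s\hat r)^\omega$, which is equivalent to $v^\omega$. ∎
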